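# LAGUERRE DECONVOLUTION OF EXPONENTIAL MIXTURES WITH AN UNKNOWN LIGHT-TAILED NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a single sample $Z_i=X_i+\Sigma_i$, where the density $f$ of the $X_i$'s is a mixture of exponential densities with rates in a known interval $[a,b]$. The law of the noise is unknown. We only assume that its tails lie under a log-concave envelope of known exponential order $\lambda\in(b,+\infty]$. We build a Laguerre estimator of $f$ whose $\mathbb L^2$-risk decreases polynomially, and we determine the local minimax exponent at every noise law. This exponent is the value of a harmonic measure, taken either at its saddle point or at a complex zero of the Laplace transform of the noise. When $\lambda=+\infty$, the local minimax risk is $n^{-1+o(1)}$ if and only if this transform has no zero with real part larger than $a/2$, a condition satisfied by Gaussian and uniform noises. For such noises, under a sub-Gaussian envelope and on polynomially shrinking neighbourhoods, we show that the risk is $n^{-1}\exp\{(c+o(1))(\log n)^{3/4}\}$ and we compute $c$.

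**Keywords.** Blind deconvolution. Exponential mixture. Harmonic measure. Inverse problem. Laguerre basis. Minimax rate.

**MSC2020.** 62G05 - 62G07 - 62C20

## 1. Introduction

We show that a mixture of exponential densities can be recovered from one noisy sample without knowing the law of the noise, provided that the noise has lighter tails than the signal. We also find what this lack of knowledge costs.

For $0<a<b$, let
$$\mathcal E=\Big\{f:\ f(x)=\int\theta e^{-\theta x}d\Pi(\theta)\,\mathbf 1_{x\ge0},\quad \Pi\text{ a probability on }[a,b]\Big\}.$$
Comte and Genon-Catalot (2017, Proposition 3.3) proved that the Laguerre projection estimator has risk $O(\sqrt{\log n}/n)$ on this class, with $[a,b]=[1/v,v]$, when the variables are directly observed. They also studied the model
$$Z_i=X_i+\Sigma_i,\qquad i=1,\dots,n,\tag{1}$$
where the $X_i$'s are *i.i.d.* with density $f$, the $\Sigma_i$'s are *i.i.d.* with law $Q$, and the two sequences are independent. Their Laguerre estimator, due to Mabon (2017), inverts a matrix computed from the noise density, which must be known and supported by $\mathbb R^+$.

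Here $f\in\mathcal E$ and $Q$ is unknown. This situation arises, for instance, when a multi-exponential decay is recorded through an instrument whose response has not been measured. We assume that $\mathbb P(|\Sigma_1|>x)\le Ae^{-V(x)}$, where $V$ is convex and $V(x)/x\to\lambda\in(b,+\infty]$, and that $a$, $b$ and $\lambda$ are known. The noise need not be centred or symmetric, and it need not have a density. Let $G(z)=\mathbb Ee^{z\Sigma_1}$. Our results are the following.

- The minimax risk in the neighbourhood of any such $Q$ is governed by an exponent $\alpha(Q)\in(0,1]$, defined in (5). For every $\delta>0$, one explicit estimator has risk $O(n^{-\alpha(Q)+\delta})$ simultaneously for all $Q$, and no larger exponent is possible (Theorems 3.1 and 3.2). If $\lambda<b$, the model is not identifiable.
- If $\lambda=+\infty$, then $\alpha(Q)=1$ if and only if $G$ has no zero in $\{\Re z>a/2\}$. Thus a Gaussian noise is removed at an almost parametric rate by a procedure which does not know that it is Gaussian. A single zero in this half-plane costs a power of $n$, whereas it costs no power of $n$ when $Q$ is known.
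- Suppose that the envelope is sub-Gaussian and that $Q$ lies strictly inside the class, with $\alpha(Q)=1$. On polynomially shrinking neighbourhoods of $Q$, we identify the subpolynomial factor in the risk, including the constant in its exponent (Theorem 4.1).

For a known Gaussian noise, the rates on classes of finite smoothness are logarithmic (Fan (1991)). Polynomial rates hold for Gaussian location mixtures, again with known noise (see Kim and Sen (2026)). An unknown noise is usually handled through additional information. This may be a sample of the noise (Neumann (1997), and Comte and Mabon (2017) in the Laguerre case), replicates (Delaigle *et al.* (2008), Capitao-Miniconi *et al.* (2024)), a shape known up to scale (Butucea and Matias (2005)), or symmetry (Delaigle and Hall (2016)).

The work closest in purpose is Gassiat *et al.* (2022). There, a multivariate light-tailed signal with dependent components is separated from an unknown noise with independent components, at logarithmic rates. For a single exponential component, our problem is related to tail index estimation (Hall and Welsh (1984)). We know of no earlier minimax result for model (1) with $f\in\mathcal E$ and a nonparametric unknown noise. Our target is $f$. For the mixing density, the rates are logarithmic even without noise (Rebafka and Roueff (2015)).

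The tools are classical. A Stieltjes transform is determined, up to a constant, by its argument on the real line (Aronszajn and Donoghue (1957); see Steutel (1970) for exponential mixtures). We combine the Cauchy integral solution of a scalar factorization problem (Gakhov (1966)) with the Carleman-Goluzin-Krylov continuation formula (Aizenberg (1993)). Power laws for the stability of analytic continuation are discussed by Trefethen (2020) and, for completely monotone functions, by Brown and Grabovsky (2024). Polyanskiy and Wu (2019) use extremal problems of complex analysis to obtain two-point lower bounds.

Section 2 introduces the noise classes and the exponent. Section 3 contains the estimator and the upper and lower bounds. Section 4 compares known and unknown noise, and Section 5 gives concluding remarks. Proofs are gathered in Section 6.

## 2. About exponential mixtures, noise classes and harmonic measure

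**2.1. Laplace transforms and Laguerre coefficients.** We write $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R^+)$, $\star$ for convolution, and $K=[a,b]$. Set
$$F(z)=\int\frac{\theta}{\theta-z}\,d\Pi(\theta),\qquad G(z)=\int e^{zy}dQ(y),\qquad M=FG.$$
For $\Re z<a$, we have $F(z)=\mathbb Ee^{zX_1}$, and $M(z)=\mathbb Ee^{zZ_1}$ wherever $G$ is defined.

The function $F$ is holomorphic off $K$. It has no zero there, since $\Im F(z)$ has the sign of $\Im z$ and the integrand has constant sign for real $z\notin K$. Hence $(b-z)F(z)$ is holomorphic and zero-free on the Riemann sphere minus $K$. By weak compactness of the set of mixing laws, its modulus is bounded above and below on each closed subset of this domain, uniformly in $f\in\mathcal E$.

The orthonormal Laguerre basis $(\varphi_j)$ has generating function $\sum_j\varphi_j(x)u^j=\sqrt2(1-u)^{-1}e^{-x(1+u)/(1-u)}$. The coefficients $a_j(f)=\langle f,\varphi_j\rangle$ therefore satisfy
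$$\sum_{j\ge0}a_j(f)u^j=\frac{\sqrt2}{1-u}F\Big(-\frac{1+u}{1-u}\Big),\qquad |a_j(f)|\le\sqrt2\max_{\theta\in K}\Big|\frac{\theta-1}{\theta+1}\Big|^j.\tag{2}$$

**2.2. Noise classes.** Let $A\ge2$. Let $V:[0,\infty)\to[0,\infty]$ be convex and finite near $0$, with $V(0)=0$. Put $\lambda=\lim_{x\to\infty}V(x)/x$ and
$$\mathcal Q=\{Q:\ Q(\{y:|y|>x\})\le Ae^{-V(x)}\ \text{ for all }x\ge0\}.$$
Examples are exponential envelopes, sub-Gaussian envelopes, and the class of all laws on an interval $[-t,t]$. The last two have $\lambda=+\infty$. On $\mathcal Q$, the functions $G$ are holomorphic in $\{|\Re z|<\lambda\}$ and uniformly bounded on each smaller strip. They are also uniformly bounded below on compact subsets of $(-\lambda,\lambda)$.

**Proposition 2.1.** *(i) Let $f_1,f_2$ be exponential mixtures with arbitrary mixing laws on $(0,\infty)$. Let $Q_1,Q_2$ satisfy $\int e^{ty}dQ_j(y)<\infty$ for all $t>0$. If $f_1\star Q_1=f_2\star Q_2$, then $f_1=f_2$ and $Q_1=Q_2$.*

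*(ii) If $\lambda<b$, then $f$ is not identifiable on $\mathcal E\times\mathcal Q$.*

From now on, **we assume that $\lambda>b$**.

**2.3. The exponent.** Let $\mathbb S=\{a/2<\Re z<\lambda\}$. Let $\omega$ be the bounded continuous function on $\overline{\mathbb S}$ which is harmonic in $\mathbb S\setminus K$ and satisfies
$$\omega=1\ \text{ on }\{\Re z=a/2\},\qquad \omega=0\ \text{ on }K\text{ and on }\{\Re z=\lambda\}.$$
The last line is absent if $\lambda=+\infty$. The value $a/2$ appears because the empirical Laplace transform of the data has finite variance for $0\le\Re z<a/2$.

**Lemma 2.1.** *(i) The function $\omega(x+iy)$ is even in $y$ and strictly increasing in $|y|$. On the real intervals $(a/2,a)$ and $(b,\lambda)$, we have $\omega''<0$.*

*If $\lambda<\infty$, let $x_*$ be the maximizer of $\omega$ on $(b,\lambda)$ and set $\omega_*=\omega(x_*)<1$. If $\lambda=\infty$, set $x_*=\infty$ and $\omega_*=1$.*

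*(ii) For $0<c<\omega_*$, the set $\Omega_c=\{z\in\mathbb S:\ \Re z<x_*,\ \omega(z)<c\}$ contains $K$. It is the interior of a smooth Jordan curve $\Gamma_c\subset\mathbb S$, on which $\omega=c$.*

*(iii) The function $\omega$ extends harmonically to a slightly wider strip minus $K$, with bounded gradient near $\partial\mathbb S$. There are $p>0$ and a holomorphic function $W$ on this domain, positive on $(b,\lambda)$, such that $|W|=e^{-p\omega}$.*

With $m=\lceil\log n/(2p)\rceil$, we set
$$L=mp=\tfrac12\log n+O(1),\qquad W_n=W^m,\qquad\text{so that}\quad|W_n|=e^{-L\omega}.\tag{3}$$
For $\lambda=\infty$, the Schwarz-Christoffel formula gives $\omega=1-\Re\Phi$, where
$$\Phi(z)=\kappa\int_{z-a/2}^\infty\frac{dw}{\sqrt{(w^2-a^2/4)(w^2-(b-a/2)^2)}},\qquad\kappa=\frac{b-a/2}{\mathbf K\big(a/(2b-a)\big)}.\tag{4}$$
Here $\mathbf K(k)$ is the complete elliptic integral of the first kind with modulus $k$, so that $\Phi(b)=1$.

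For $Q\in\mathcal Q$, define
$$\alpha(Q)=\min\Big(\omega_*,\ \inf\{\omega(z):\ G(z)=0,\ a/2<\Re z<x_*\}\Big).\tag{5}$$
Equivalently, $\alpha(Q)$ is the supremum of the levels $c<\omega_*$ such that $G$ has no zero in $\Omega_c$. The uniform bounds on $G$ keep its zeros away from $K$, so $\inf_{\mathcal Q}\alpha>0$.

The next formula recovers $F$ from $M$ alone.

**Lemma 2.2.** *Let $\Gamma\subset\mathbb S$ be a positively oriented, piecewise smooth Jordan curve surrounding $K$, on which $M\ne0$. The winding number of $(b-z)M(z)$ along $\Gamma$ is the number of zeros of $G$ inside $\Gamma$. If this number is $0$, then for $\Re z\le0$ and any continuous branch of the logarithm,*
$$F(z)=\frac b{b-z}\exp\Big\{\frac1{2\pi i}\oint_\Gamma\log\big((b-\zeta)M(\zeta)\big)\Big(\frac1\zeta-\frac1{\zeta-z}\Big)d\zeta\Big\}.\tag{6}$$

## 3. Laguerre estimator of $f$ when the noise law is unknown

**3.1. Estimation strategy.** Formula (6) requires $M$ on a curve around $K$, where it can only be reached by analytic continuation. The error of the continuation at $z$ is about $n^{-\omega(z)/2}$, so large curves are preferable. On the other hand, the curve must not enclose a zero of $G$. We let the data make this compromise.

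Fix $\delta>0$ and let $\mathcal C=\{2\delta,3\delta,\dots\}\cap(0,\omega_*)$. If $\lambda<\infty$, take $W_n$ and $L$ as in (3). If $\lambda=\infty$, compute them with a finite $\lambda_1$ in place of $\lambda$. This $\lambda_1$ is chosen so large that the curves $\Gamma_c$, $c\in\mathcal C$, lie in $\{\Re z<\lambda_1\}$, and that the corresponding harmonic measure $\omega_1$ satisfies $\omega_1\ge\omega-\delta$ on them. This is possible because the maximum principle gives $0\le\omega-\omega_1\le(\Re z-a/2)/(\lambda_1-a/2)$.

• *Continuation.* Let $M_n(\zeta)=n^{-1}\sum_{i=1}^ne^{\zeta Z_i}$, and let $\Lambda$ be the line $\Re\zeta=a/2-1/L$. All vertical lines are oriented upwards. Define
$$\widehat M(z)=\frac{W_n(z)}{2\pi i}\int_\Lambda\frac{M_n(\zeta)}{W_n(\zeta)}\,\frac{z\,d\zeta}{\zeta(z-\zeta)}.\tag{7}$$

• *Selection of the curve.* A level $c\in\mathcal C$ is accepted if $|\widehat M|\ge1/\log n$ on $\Gamma_c$ and $(b-z)\widehat M(z)$ has winding number $0$ along $\Gamma_c$. Let $\hat c$ be the largest accepted level. Define $\widehat F$ by (6), with $\widehat M$ and $\Gamma_{\hat c}$ in place of $M$ and $\Gamma$.

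• *Projection.* Define $\hat a_j$ by the identity in (2), with $\widehat F$ in place of $F$, and put
$$\hat f=\sum_{0\le j\le(\log n)^2}\hat a_j\varphi_j.\tag{8}$$
If no level is accepted, or if this function has norm larger than $2\sqrt b$, we set $\hat f=0$.

The estimator depends only on $a,b,\lambda$ and $\delta$.

**3.2. Risk bounds.**

**Theorem 3.1.** *Let $\lambda\in(b,+\infty]$ and $\delta>0$. There are constants $C$ and $n_0$ such that, for all $n\ge n_0$, $f\in\mathcal E$ and $Q\in\mathcal Q$,*
$$\mathbb E_{f,Q}\|\hat f-f\|^2\le Cn^{-\alpha(Q)+5\delta}.$$

For $\mathcal U\subset\mathcal Q$, define the minimax risk
$$R_n(\mathcal U)=\inf_{\tilde f}\ \sup_{f\in\mathcal E,\,Q\in\mathcal U}\mathbb E_{f,Q}\|\tilde f-f\|^2,$$
where the infimum runs over all estimators based on $Z_1,\dots,Z_n$. Let $\mathcal B(Q_0,\gamma)$ be the set of $Q\in\mathcal Q$ within total variation distance $\gamma$ of $Q_0$. The exponent of Theorem 3.1 cannot be improved at any noise law.

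**Theorem 3.2.** *Let $\lambda\in(b,+\infty]$. For every $Q_0\in\mathcal Q$,*
$$R_n\big(\mathcal B(Q_0,1/\log n)\big)\ge n^{-\alpha(Q_0)-o(1)}.$$

Since $\delta$ is arbitrary, the two theorems give the exact exponent.

**Corollary 3.1.** *Let $\lambda\in(b,+\infty]$. For every nonempty $\mathcal U\subset\mathcal Q$ which is relatively open in total variation,*
$$\lim_{n\to\infty}\frac{-\log R_n(\mathcal U)}{\log n}=\inf_{Q\in\mathcal U}\alpha(Q)>0.$$

**3.3. Examples.** In the first three examples, $\lambda=+\infty$.

• *Almost parametric rates.* Since $\omega<1$ in $\mathbb S$, we have $\alpha(Q)=1$ exactly when $G$ has no zero in $\{\Re z>a/2\}$. This holds for Gaussian, Poisson and uniform laws, and for their convolutions.

• *A noise with an echo.* Let $\Sigma_1$ be the sum of a Gaussian variable and an independent variable equal to $t>0$ with probability $\pi_0\in(0,1)$ and to $0$ otherwise. Put $u=\log((1-\pi_0)/\pi_0)$. The zeros of $G$ are $(u+i\pi(2k+1))/t$, $k\in\mathbb Z$. Hence $\alpha(Q)=1$ if $u\le at/2$, and $\alpha(Q)=\omega((u+i\pi)/t)<1$ otherwise. Exchanging $\pi_0$ and $1-\pi_0$ preserves the modulus of the characteristic function, but it can change the exponent.

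• *Arbitrary bounded noise.* Let $\mathcal Q$ consist of all laws on $[-t,t]$. If $|\Im z|<\pi/(2t)$, then $\Re G(z)>0$. Every other $z$ is a zero for some two-point law in $\mathcal Q$. The minimax exponent over $\mathcal Q$ is therefore $\min_{x>a/2}\omega(x+i\pi/(2t))$.

• *Exponential envelopes.* If $\lambda<\infty$, the Gamma and Laplace laws in $\mathcal Q$ have $\alpha(Q)=\omega_*$. As $b\downarrow a$, this tends to $2\beta/(2\beta+1)$ with $\beta=\lambda/a-1$. This is the tail index exponent of Hall and Welsh (1984).

## 4. Specific rates for known and unknown noise

The loss of a power of $n$ in Theorem 3.2 is entirely due to the noise being unknown.

**Proposition 4.1.** *For every $Q\in\mathcal Q$, we have $R_n(\{Q\})=n^{-1+o(1)}$. If $Q$ is Gaussian, then $R_n(\{Q\})\le n^{-1}\exp\{C(\log n)^{2/3}\}$ for large $n$.*

When $\alpha(Q)=1$, a smaller cost remains. For sub-Gaussian classes we can compute it.

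**Theorem 4.1.** *Let $V(x)=x^2/(2\sigma^2)$ and $0<\beta<1/2$. Assume that $Q_0$ satisfies the tail bound defining $\mathcal Q$ with a constant $A_0<A$, and that its Laplace transform has no zero in $\{\Re z>a/2\}$. Then, with $\kappa$ given by (4),*
$$R_n\big(\mathcal B(Q_0,n^{-\beta})\big)=\frac1n\exp\Big\{\big(\sqrt{8\kappa\sigma}+o(1)\big)(\log n)^{3/4}\Big\}.$$
*The upper bound is attained by an estimator depending only on $a$, $b$ and $\sigma$.*

The theorem applies to $Q_0=\mathcal N(0,\sigma_0^2)$ with $\sigma_0\le\sigma$. For this noise, $\log(nR_n)$ is at most of order $(\log n)^{2/3}$ when the law is known, and is of order $(\log n)^{3/4}$ on these neighbourhoods.

## 5. Extensions and concluding remarks

In the additive model, the class $\mathcal E$ has two useful properties. Its Laguerre bias is small, and the position of the singularities of $F$ separates the signal from any noise with lighter tails. Taking logarithms, the results also apply to observations $X_iU_i$, where $X_i$ is a mixture of Pareto variables on $[1,\infty)$ with indices in $[a,b]$ and $\log U_i$ has an unknown law in $\mathcal Q$. The target is then the density of $\log X_i$.

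We have not treated adaptation to $a$, $b$ and $\lambda$, nor the boundary case $\lambda=b$. For mixing laws without compact support in $(0,\infty)$, we have only proved identifiability.

## 6. Proofs

Throughout, $n$ is large. The letter $C$ denotes constants which may depend on $a,b,V,A,\delta$ and, where one is fixed, on $Q_0$ or on the known law $Q$. They never depend on $n$ or $f$. For the potential theory used below, see Ransford (1995).

### 6.1. Proof of Proposition 2.1

(i) The function $F_1G_1-F_2G_2$ is holomorphic in the open first quadrant. It extends continuously to the positive imaginary axis, where it vanishes, so it is identically zero.

In the upper half-plane, $\arg F_j\in(0,\pi)$. Hence $\arg F_1-\arg F_2$ is bounded and harmonic, and it is the principal argument of $F_1/F_2$. This ratio has a positive limit at every real $x\ne0$. For $x<0$ this is clear, and for $x>0$ the limit is $G_2(x)/G_1(x)$. By the Lindelöf maximum principle the argument vanishes, so the ratio is constant. Letting $z\to0$ along the imaginary axis gives $F_1=F_2$. Since $F_1$ has no zero on that axis, $Q_1=Q_2$.

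(ii) Convexity gives $V(x)\le\lambda x$. Two exponential laws with distinct rates in $[\max(a,\lambda),b]$ therefore belong to both $\mathcal E$ and $\mathcal Q$, and their roles can be exchanged. □

### 6.2. Proofs of Lemmas 2.1 and 2.2

Let $\omega_0(z)=(\lambda-\Re z)/(\lambda-a/2)$, with $\omega_0=1$ if $\lambda=\infty$. The function $\omega_0-\omega$ is bounded and superharmonic in $\mathbb S$, harmonic off $K$, and zero on $\partial\mathbb S$. The Riesz decomposition gives
$$\omega=\omega_0-\int_Kg(\cdot,\theta)\,d\nu(\theta),$$
where $\nu$ is a finite nonzero positive measure and $g$ is the Green function of $\mathbb S$. With $k=\pi/(2\lambda-a)$,
$$g(x+iy,\theta)=\frac12\log\frac{\sinh^2(ky)+\sin^2(k(x+\theta-a))}{\sinh^2(ky)+\sin^2(k(x-\theta))}.$$
For $\lambda=\infty$, take the limit $k\to0$.

The numerator exceeds the denominator. Hence $\partial_yg<0$ for $y>0$, and $\partial_y^2g<0$ at $y=0$ when $x\neq\theta$. Since $\partial_x^2\omega=-\partial_y^2\omega$ off $K$, (i) follows. Moreover, $\omega-\omega_0\to0$ as $|z|\to\infty$.

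By concavity, $\omega$ decreases strictly from $1$ to $0$ on $(a/2,a)$, and increases strictly from $0$ to $\omega_*$ on $(b,x_*)$. Thus $\Omega_c\cap\mathbb R$ is an interval $(x_-,x_+)\supset K$, with $\omega'(x_\pm)\ne0$. For $x<x_*$ we have $\omega_0(x)\ge\omega_*>c$. Therefore
$$\Omega_c=\{x+iy:\ x_-<x<x_+,\ |y|<y_c(x)\}$$
for a bounded continuous function $y_c$ vanishing at $x_\pm$. The gradient of $\omega$ does not vanish on the boundary of this set, which proves (ii).

Schwarz reflection gives the extension in (iii), and boundedness gives the gradient bound. The harmonic conjugate $\tilde\omega$ has period $2\pi\nu(K)$ around $K$. It is constant on $(b,\lambda)$, and we take it to be zero there. Then $p=1/\nu(K)$ and $W=e^{-p(\omega+i\tilde\omega)}$ have the required properties.

We turn to Lemma 2.2. The function $(b-z)F(z)$ has a holomorphic logarithm $H$ on the sphere minus $K$, which is simply connected. The argument principle for $G$ then gives the first assertion. For $z$ outside $\Gamma$,
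$$\frac1{2\pi i}\oint_\Gamma H(\zeta)\Big(\frac1\zeta-\frac1{\zeta-z}\Big)d\zeta=H(z)-H(0).$$
If $G$ has no zero inside $\Gamma$, then $\log G$ is holomorphic there and contributes nothing to the integral in (6). The same is true of constants. Since $e^{H(0)}=b$, (6) follows. □

### 6.3. Proof of Theorem 3.1

Write $\lambda_1=\lambda$ and $\omega_1=\omega$ when $\lambda<\infty$.

*The continuation error.* Choose $\lambda'<\lambda_1$ so that the line $\Re\zeta=\lambda'$ lies to the right of the curves $\Gamma_c$, $c\in\mathcal C$, and $\omega_1\le\delta$ on this line. Apply Cauchy's formula to $M(\zeta)/(\zeta W_n(\zeta))$ in the region between $\Lambda$ and this line, with $\overline\Omega_\delta$ removed. For fixed $n$, the integrand is $O(|\zeta|^{-2})$ at infinity.

For $z\in\Gamma_c$, this expresses $M(z)$ as the right-hand side of (7), with $M$ in place of $M_n$, plus two integrals over $\Gamma_\delta$ and $\{\Re\zeta=\lambda'\}$. On these two contours, $|M/W_n|\le Cn^{\delta/2}$.

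On $\Lambda$, Lemma 2.1(iii) gives $1/|W_n|\le C\sqrt n$, and
$$\mathbb E|M_n(\zeta)-M(\zeta)|^2\le M(a-2/L)/n\le CL/n.$$
Finally, $|W_n|\le n^{-(c-\delta)/2}$ on $\Gamma_c$. By Minkowski's inequality, there is a random variable $\xi$ with $\mathbb E\xi^2\le C$ such that
$$\max_{\Gamma_c}|\widehat M-M|\le\xi\,n^{-c/2+\delta}\qquad\text{for all }c\in\mathcal C.\tag{9}$$

*A good level.* Since $\|f\|^2\le f(0)\le b$, the loss is at most $9b$. We may therefore assume that $\alpha(Q)>3\delta$. Let $c_0$ be the largest element of $\mathcal C$ with $c_0+\delta<\alpha(Q)$. Then $c_0\ge\alpha(Q)-2\delta$.

On $\Omega_{c_0+\delta}$, the function $\log(C/|G|)$ is positive and harmonic, and its value at $a$ is uniformly bounded. Harnack's inequality gives $|G|\ge1/C$ on $\overline\Omega_{c_0}$. Hence $|M|\ge1/C$ on $\Gamma_{c_0}$. The constants are uniform in $Q$ because $\mathcal C$ is finite.

*The selected level.* Put $\rho=\xi n^{-c_0/2+\delta}\log n$. We work on the event $\{\rho\le\rho_0\}$, where $\rho_0\le1/2$ is a small constant.

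Suppose that $c\ge c_0$ and $|\widehat M|\ge1/\log n$ on $\Gamma_c$. Then (9) gives $|M/\widehat M-1|\le\rho$ on $\Gamma_c$, so $M$ and $\widehat M$ have the same winding number. This applies to $c_0$, which is therefore accepted. Hence $\hat c\ge c_0$, and it applies to $\hat c$ as well. By Lemma 2.2, formula (6) holds on $\Gamma_{\hat c}$.

The kernel in (6) is bounded by $4/a$ for $\Re z\le0$. For $\rho_0$ small enough, we obtain
$$\sup_{\Re z\le0}|\widehat F(z)/F(z)-1|\le C\rho\le1.$$
Parseval's identity on circles $|u|<1$, applied in (2), gives $\sum_j|\hat a_j-a_j(f)|^2\le(C\rho)^2\|f\|^2$. In particular, the function (8) has norm at most $2\sqrt b$. Its squared truncation error is $o(1/n)$ by (2).

Using Markov's inequality on the complementary event, we conclude that
$$\mathbb E\|\hat f-f\|^2\le C\,\mathbb E\rho^2+9b\,\mathbb P(\rho>\rho_0)+o(1/n)\le C(\log n)^2n^{-\alpha(Q)+4\delta}.\qquad\square$$

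### 6.4. A two-point construction

We use Le Cam's bound in the following form (Tsybakov (2009), Theorem 2.2). Suppose that two admissible pairs, with signal densities $f_0$ and $f_1$, give laws of $Z_1$ whose $\chi^2$ divergence is $O(1/n)$. Then the minimax risk is at least $\|f_1-f_0\|^2/C$.

As a first application, perturb by $n^{-1/2}$ the weights of the equal mixture of the exponential densities with rates $a$ and $b$. Convolution does not increase the $\chi^2$ divergence, so
$$R_n(\{Q\})\ge1/(Cn)\qquad\text{for every }Q.\tag{10}$$

For the other lower bounds, our base density is
$$f_0(x)=\int_a^be^{-\theta x}j_0(\theta)\,d\theta,\qquad j_0(\theta)=\frac{\sqrt{ab}}{\pi\sqrt{(\theta-a)(b-\theta)}}.$$
It belongs to $\mathcal E$, and its transform is $F_0(z)=\sqrt{ab/((a-z)(b-z))}$. For $x\ge0$,
$$\frac{e^{-ax}}{C(1+x)}\le f_0(x)\le be^{-ax}.\tag{11}$$
For an integrable function $u$ on $\mathbb R^+$, let $\mu_u$ be the signed measure $\Re u(x)\,dx-(\int\Re u)\,\delta_0$, where $\delta_0$ is the Dirac mass at $0$. It has total mass zero.

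**Lemma 6.1.** *Fix $c\in(0,\omega_*)$. Let $D=D_n$ be holomorphic on a neighbourhood of $\overline\Omega_c$ minus $K$, with $\sup_{\overline\Omega_c\setminus K}|D|\to0$. Put*
$$s(x)=\frac1{2\pi i}\oint_{\Gamma_c}D(z)e^{-zx}dz\quad(x\ge0),\qquad f_1=f_0+f_0\star\mu_s.$$
*Then, for large $n$:*

*(i) $f_1\in\mathcal E$ and $f_1\ge f_0/2$.*

*(ii) $\|f_1-f_0\|\ge|\Re\int s|/(CL)-1/n$.*

*(iii) If $s=r+d$ with $|d(x)|\le CL^{-3}e^{-L}e^{-(a/2+1/L)x}$, then, uniformly over all laws $Q_1$,*
$$\int\frac{\big(f_1\star Q_1-f_0\star(Q_1+Q_1\star\mu_r)\big)^2}{f_1\star Q_1}=o(1/n).$$

*Proof.* (i) The Laplace transform of $s$ is $S(z)=(2\pi i)^{-1}\oint_{\Gamma_c}D(\zeta)(\zeta-z)^{-1}d\zeta$, which is holomorphic outside $\Gamma_c$. It continues to $\Omega_c\setminus K$ as the same integral minus $D(z)$. Thus $S=o(1)$ uniformly on $\overline\Omega_{c/2}\setminus K$, and then on $\mathbb C\setminus K$ by the maximum principle.

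The transform of $f_0\star\mu_s$ is therefore holomorphic off $K$ and bounded by $|F_0|/2$. In Cauchy's formula for this transform, shrink the contour onto $K$. This is allowed because $S$ is bounded and the singularities of $F_0$ are integrable. We obtain $f_0\star\mu_s(x)=\int_Ke^{-\theta x}j(\theta)d\theta$, with $j$ real and $|j|\le j_0/2$. Since $\int f_1=1$, (i) follows.

(ii) Let $\Delta=f_1-f_0$. Then $\Delta(0)=-f_0(0)\,\Re\int s$, and $|\Delta^{(k)}|\le2b^{k+1}$ on $\mathbb R^+$. The Taylor polynomial $P$ of $\Delta$ at $0$, of degree $J=\lceil\log n\rceil$, is thus within $1/n$ of $\Delta$ on $[0,1]$. Expansion in Legendre polynomials gives $|P(0)|\le(J+1)\|P\|_{\mathbb L^2[0,1]}$, which proves (ii).

(iii) The numerator is $(f_0\star\mu_d\star Q_1)^2$. By (11), $f_0\star\mu_d$ obeys the same bound as $d$, up to a constant. By (i), the Cauchy-Schwarz inequality and (11), the integral is at most
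$$2\int\frac{(f_0\star\mu_d)^2}{f_0}\le CL^{-6}e^{-2L}\int_0^\infty(1+x)e^{-2x/L}dx\le\frac{C}{L^4n}.\qquad\square$$

The component $d$ is thus invisible in a sample of size $n$. It remains to absorb the component $r$ into the noise.

### 6.5. Proof of Theorem 3.2

If $\alpha(Q_0)=1$, use (10). Otherwise, take $W_n$ as in (3), with the true value of $\lambda$, finite or not.

*Room to perturb the noise.* Let $q$ be the probability density proportional to $e^{-V(|x|)}$. Convexity gives $V(x+u)\ge V(x)+V(u)$ for $x,u\ge0$. Hence $\int_{|y|>x}q\le e^{-V(x)}$. Put $\gamma=1/(4L)$ and $Q_1=(1-\gamma)Q_0+\gamma q$, which belongs to $\mathcal Q$.

Suppose that an integrable function $r$ on $\mathbb R^+$ satisfies
$$|Q_1\star r|\le\gamma q/8\quad\text{almost everywhere}.\tag{12}$$
Then $|\int r|\le\gamma/8$, and $Q_2=Q_1+Q_1\star\mu_r$ is a probability measure. Since $A\ge2$, its tail is at most
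$$\big[(1+\gamma/8)((1-\gamma)A+\gamma)+\gamma/8\big]e^{-V(x)}\le Ae^{-V(x)}.$$
Both $Q_1$ and $Q_2$ are within distance $2\gamma$ of $Q_0$, so they lie in $\mathcal B(Q_0,1/\log n)$.

*The perturbation.* Let $D(z)=\eta z^{-2}W_n(z)H(z)$, with $|\eta|=L^{-3}$. The factor $H$ depends on which term realizes the minimum in (5).

- *Case 1: $\alpha(Q_0)=\omega_*<1$.* Then $\lambda<\infty$, and we take $H=1$.
- *Case 2: $\alpha(Q_0)<\omega_*$.* Then $\alpha(Q_0)=\omega(z_0)$ for a nonreal zero $z_0$ of the transform of $Q_0$, with $a/2<\Re z_0<x_*$. By Hurwitz's theorem, the transform of $Q_1$ has a zero $z_1=z_1(n)\to z_0$. We take $H(z)=1/(z-z_1)$.

Apply Lemma 6.1 with a level $c<\alpha(Q_0)$, choosing the argument of $\eta$ so that $\int s\ge0$. Moving the contour to two vertical lines gives $s=d+r_1+r_2$, where
$$d(x)=-\frac1{2\pi i}\int_{\Re z=a/2+1/L}D(z)e^{-zx}dz,\qquad r_1(x)=\frac1{2\pi i}\int_{\Re z=\lambda+1/L}D(z)e^{-zx}dz.$$
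Here $r_2=0$ in Case 1, and $r_2(x)=-\eta z_1^{-2}W_n(z_1)e^{-z_1x}$ in Case 2. If $\lambda=\infty$, the right line can be sent to infinity, and $r_1=0$.

By Lemma 2.1(iii), $|W_n|\le Ce^{-L}$ on the left line and $|W_n|\le C$ on the right line. So $d$ satisfies the hypothesis of Lemma 6.1(iii), and $|r_1(x)|\le CL^{-3}e^{-(\lambda+1/L)x}$.

*Verification of (12) for $r=r_1+r_2$.* If $\lambda<\infty$, then $V$ is $\lambda$-Lipschitz, so $Q_1((x-u,x])\le Ae^{-V(|x|)+\lambda u}$ for $u>0$. Therefore
$$|Q_1\star r_1(x)|\le CL^{-3}\int_0^\infty e^{-(\lambda+1/L)u}Q_1((x-u,x])\,du\le CL^{-2}q(x).$$
For $r_2$, we use that $z_1$ is a zero of the transform of $Q_1$. For almost every $x$,
$$\int_{y<x}e^{z_1(y-x)}dQ_1(y)=-\int_{y>x}e^{z_1(y-x)}dQ_1(y).$$
If $x<0$, the left side is bounded in modulus by $Ae^{-V(|x|)}$. If $x\ge0$, integration by parts and superadditivity bound the right side by
$$Ae^{-V(x)}\Big(1+\Re z_1\int_0^\infty e^{u\Re z_1-V(u)}du\Big)\le Ce^{-V(x)},$$
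because $\Re z_1\to\Re z_0<\lambda$. Thus $|Q_1\star r_2|\le CL^{-3}q$, and (12) holds.

By Lemma 6.1(iii), the pairs $(f_1,Q_1)$ and $(f_0,Q_2)$ have $\chi^2$ divergence $o(1/n)$.

*The separation.* We have $\int s=(2\pi i)^{-1}\oint_{\Gamma_c}D(z)z^{-1}dz$.

In Case 2, move the contour to $\Gamma_{c'}$, with $\omega(z_0)<c'<\omega_*$. This gives
$$\int s=-\eta z_1^{-3}W_n(z_1)+O(e^{-Lc'}),$$
whose modulus is $n^{-\omega(z_0)/2+o(1)}$.

In Case 1, move the contour to the lines $\Re z=a/2$ and $\Re z=x_*$. The first line contributes $O(e^{-L})$. On the second, $|W_n(x_*+iy)|$ is strictly decreasing in $|y|$, and near $y=0$,
$$W_n(x_*+iy)=\exp\big\{-L\big(\omega_*+\tfrac12|\omega''(x_*)|y^2+O(|y|^3)\big)\big\}.$$
The factor $z^{-3}$ is integrable on this line. Laplace's method gives $|\int s|\asymp L^{-7/2}e^{-L\omega_*}$.

In both cases $\int s=n^{-\alpha(Q_0)/2+o(1)}$. Lemma 6.1(ii) and Le Cam's bound finish the proof. □

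### 6.6. Proof of Proposition 4.1

The lower bound is (10). For the upper bound, choose $x_0\in(0,a/2)$ such that $G$ has no zero on the line $\Re z=x_0$. For $\tau\ge1$, let $E=\{x_0+iy:|y|\le\tau\}$.

Choose $\tilde f$ in a countable dense subset of $\mathcal E$ so that its transform $\tilde F$ minimizes $\sup_E|\tilde F-M_n/G|$ to within $1/n$. Put $\xi=\min(1,\tau\sup_E|\tilde F-F|)$. The mean value inequality on small discs gives $\mathbb E\sup_E|M_n-M|^2\le C\tau/n$. Hence
$$\mathbb E\xi^2\le\frac{C\tau^3}{n\min_E|G|^2}.$$

With $\zeta=1/(z-x_0)$ and the principal square root, let $k(z)=\Re\big(\zeta+\sqrt{\zeta^2+\tau^{-2}}\big)$. This function is harmonic on the sphere minus $E$. Moreover,
$$|\Re\zeta|\le\Re\sqrt{\zeta^2+\tau^{-2}}\le|\Re\zeta|+1/\tau.$$
Thus $k\ge0$ everywhere, and $k\le1/\tau$ on the imaginary axis. On a fixed curve $\Gamma_c$ we have $C'k\ge1$, for a constant $C'$ independent of $\tau$.

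The function $(b-z)(\tilde F-F)(z)$ is bounded by $C$ on and outside $\Gamma_c$, and by $C\xi$ on $E$. The maximum principle bounds it by $C\xi^{1-C'k(z)}$ outside $\Gamma_c\cup E$. For $\tau>C'$, Plancherel's identity and Jensen's inequality then give
$$\mathbb E\|\tilde f-f\|^2\le C(\mathbb E\xi^2)^{1-C'/\tau}.$$
Taking $\tau$ fixed and arbitrarily large proves the first claim. For Gaussian $Q$, we have $\min_E|G|\ge e^{-C\tau^2}$, and we take $\tau=(\log n)^{1/3}$. □

### 6.7. Proof of Theorem 4.1

We use $W_n$ from (3) with $\lambda=\infty$, so that $W_n=e^{-L+L\Phi}$ for $\Re z>b$. By (4), $\Phi(z)\sim\kappa/z$ at infinity. Put
$$h=\sigma\sqrt{2L},\qquad\varrho=\sqrt{\kappa L/h},\qquad T=2\sqrt{\kappa Lh}.$$
Then $V(h)=L$, $\varrho\asymp L^{1/4}$, $T\asymp L^{3/4}$ and $\kappa L/\varrho+h\varrho=T$. Since $2T\sim\sqrt{8\kappa\sigma}(\log n)^{3/4}$, we must show that the risk is $\exp\{-2L+2T+o(T)\}$.

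**Upper bound.** Define $\widehat M$ by (7), with $W_n(z)e^{hz}$ in place of $W_n(z)$. Use the single curve
$$\Gamma=\partial\{z:\ |z|\le\varrho,\ \Re z\ge a/2+1/L\}.$$
If $(b-z)\widehat M(z)$ has no zero on $\Gamma$ and has winding number $0$, define $\hat f$ by (6), (2) and (8), with the same norm restriction as before. Otherwise set $\hat f=0$.

Repeat the proof of (9), using the line $\Re\zeta=h/\sigma^2$ and the curve at distance $L^{-2}$ from $K$. The tail bound gives $G(x)\le C(1+|x|)e^{\sigma^2x^2/2}$ for real $x$. Hence $|Me^{-h\zeta}/W_n|\le Ch$ on the line. On the curve, $\omega\le C/L$ by (4) and $|M|\le CL^2$. The integrals of the kernel are bounded by powers of $L$.

On the straight part of $\Gamma$, we have $|W_n(z)e^{hz}|\le e^{-L+O(h)}$. On the circular part, the bound is $e^{-L+T+o(T)}$. Consequently,
$$\mathbb E\max_\Gamma|\widehat M-M|^2\le e^{-2L+2T+o(T)}.\tag{13}$$

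We next bound $|G|$ from below. The transform $G_0$ of $Q_0$ satisfies $G_0(0)=1$, and $|G_0|\le e^{C\varrho^2}$ on $\{|z|\le4\varrho\}$. By Jensen's formula, it has at most $C\varrho^2$ zeros in the disc $\{|z|<2\varrho\}$.

Divide $G_0$ by the Blaschke product of these zeros in this disc. The quotient is zero-free, is bounded by $e^{C\varrho^2}$, and has modulus at least $1$ at the origin. By Harnack's inequality, its modulus is at least $e^{-C\varrho^2}$ on $\{|z|\le\varrho\}$. All zeros have real part at most $a/2$, so each Blaschke factor has modulus at least $1/(C\varrho L)$ on and inside $\Gamma$. There,
$$|G_0|\ge e^{-C\varrho^2\log L}=e^{-o(T)}.$$

For $Q\in\mathcal B(Q_0,n^{-\beta})$, the Cauchy-Schwarz inequality gives $|G-G_0|\le Cn^{-\beta/2}e^{C\varrho^2}$ on $\{|z|\le\varrho\}$. So $G$ has no zero inside $\Gamma$, and $|M|\ge e^{-o(T)}$ on $\Gamma$, uniformly in $f$ and $Q$.

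Let $\rho=\max_\Gamma|\widehat M/M-1|$. By (13), $\mathbb E\rho^2\le e^{-2L+2T+o(T)}$. On the event $\{\rho\le1/L\}$, formula (6) gives $|\widehat F/F-1|\le C\varrho\rho$ for $\Re z\le0$. As in Section 6.3, the risk is at most $CL^2\,\mathbb E\rho^2+o(1/n)$, which is the required bound.

**Lower bound.** Fix $\delta\in(0,1/2)$, and put $h_1=(1-2\delta)h$ and $h_2=(1-\delta)h$. Apply Lemma 6.1 with $c=1/2$ and
$$D(z)=\eta z^{-2}W_n(z)e^{h_1z},\qquad\eta=e^{-C_1h}.$$
Its hypothesis holds if $C_1$ is a large constant. Note that $\eta=e^{-o(T)}$ and that $s$ is real.

*The separation.* By (4), $\Phi$ has nonnegative coefficients as a series in $1/(z-a/2)$. It therefore has nonnegative coefficients as a series in $1/z$ for $|z|>b$, and the first one is $\kappa$. The coefficient of $z^{-k}$ in $e^{L\Phi}$ is thus at least $(\kappa L)^k/k!$.

Move the contour to the lines $\Re z=a/2$ and $\Re z=\varrho$, and integrate term by term on the second. We get
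$$\int s\ge\eta e^{-L}\Big(\sum_{k\ge0}\frac{(\kappa L)^kh_1^{k+2}}{k!\,(k+2)!}-Ce^{ah_1/2}\Big)\ge\exp\big\{-L+\sqrt{1-2\delta}\,T-o(T)\big\}.\tag{14}$$
The last inequality follows from Stirling's formula for the term $k=\lfloor\sqrt{\kappa Lh_1}\rfloor$.

*The decomposition.* Put $r=s\mathbf 1_{[0,h_1]}$ and $d=s\mathbf 1_{(h_1,\infty)}$. The same two lines give $|r|\le\varepsilon$, where $\varepsilon=e^{-L+2T}=n^{-1/2+o(1)}$.

For $x>h_1$, send the right line to infinity and take $\Re z=a/2+1/L$ as the left line. This gives
$$|d(x)|\le C\eta e^{-L}e^{-(a/2+1/L)(x-h_1)}.$$
So $d$ satisfies the hypothesis of Lemma 6.1(iii) when $C_1>a$.

*The two noise laws.* Define
$$q_n(x)=2A\varepsilon\big(e^{-V(|x|)}\mathbf 1_{x<0}+\mathbf 1_{0\le x\le h_2}\big),\qquad Q_1=\Big(1-\int q_n\Big)Q_0+q_n.$$
We have $\int q_n=n^{-1/2+o(1)}$. Since $V(h_2)=(1-\delta)^2L$, we also have $\int_{|y|>x}q_n\le o(1)e^{-V(x)}$, uniformly in $x\ge0$. As $A_0<A$, it follows that $Q_1\in\mathcal Q$.

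Write $Q_1\star r=u_1+u_2$, with $u_1$ supported by $(-\infty,h_2]$ and $u_2$ supported by $(h_2,\infty)$. The inequality $|Q_1\star r(x)|\le\varepsilon Q_1([x-h_1,x])$ gives $|u_1|\le q_n/2$ almost everywhere. Hence
$$Q_2=\Big(1-\int u_1\Big)Q_1+u_1$$
is a probability measure in $\mathcal Q$. Both $Q_1$ and $Q_2$ belong to $\mathcal B(Q_0,n^{-\beta})$, because $\beta<1/2$.

*The divergence.* The difference between $Q_1+Q_1\star\mu_r$ and $Q_2$ is $u_2-(\int u_2)Q_1$. Moreover,
$$\int e^{ax}|u_2(x)|dx\le A\varepsilon\int_{h_2}^\infty e^{ax-V(x-h_1)}dx\le e^{-(1+\delta^2)L+o(L)}=o(n^{-1/2}).$$
By (11), $|f_0\star u_2(x)|\le o(n^{-1/2})e^{-ax}\mathbf 1_{x>h_2}$.

The law $Q_1$ gives mass at least $1/2$ to a fixed bounded interval. Hence $f_1\star Q_1(x)\ge e^{-ax}/(C(1+x))$ for $x>h_2$. Also, $f_1\star Q_1\ge f_0\star Q_1/2$ everywhere. The two additional terms therefore contribute $o(1/n)$ to the $\chi^2$ divergence.

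Together with Lemma 6.1(iii), this shows that the pairs $(f_1,Q_1)$ and $(f_0,Q_2)$ have divergence $o(1/n)$. Le Cam's bound, Lemma 6.1(ii) and (14) give a risk of at least $\exp\{-2L+2\sqrt{1-2\delta}\,T-o(T)\}$. Letting $\delta\downarrow0$ completes the proof. □

## References

[1] Aizenberg, L. (1993) *Carleman's Formulas in Complex Analysis.* Kluwer, Dordrecht.

[2] Aronszajn, N. and Donoghue, W. F. (1957) On exponential representations of analytic functions in the upper half-plane with positive imaginary part. *J. Analyse Math.* **5**, 321-388.

[3] Brown, H. J. and Grabovsky, Y. (2024) On feasibility of extrapolation of completely monotone functions. *SIAM J. Math. Anal.* **56**.

[4] Butucea, C. and Matias, C. (2005) Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* **11**, 309-340.

[5] Capitao-Miniconi, J., Gassiat, E. and Lehéricy, L. (2024) Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.

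[6] Comte, F. and Genon-Catalot, V. (2017) Laguerre and Hermite bases for inverse problems. Preprint, October 4, 2017.

[7] Comte, F. and Mabon, G. (2017) Laguerre deconvolution with unknown matrix operator. *Math. Methods Statist.* **26**, 237-266.

[8] Delaigle, A. and Hall, P. (2016) Methodology for non-parametric deconvolution when the error distribution is unknown. *J. R. Stat. Soc. Ser. B* **78**, 231-252.

[9] Delaigle, A., Hall, P. and Meister, A. (2008) On deconvolution with repeated measurements. *Ann. Statist.* **36**, 665-685.

[10] Fan, J. (1991) On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**, 1257-1272.

[11] Gakhov, F. D. (1966) *Boundary Value Problems.* Pergamon Press, Oxford.

[12] Gassiat, E., Le Corff, S. and Lehéricy, L. (2022) Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* **50**, 303-323.

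[13] Hall, P. and Welsh, A. H. (1984) Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12**, 1079-1084.

[14] Kim, T. and Sen, B. (2026) Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

[15] Mabon, G. (2017) Adaptive deconvolution on the non-negative real line. *Scand. J. Stat.* **44**, 707-740.

[16] Neumann, M. H. (1997) On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparametr. Statist.* **7**, 307-330.

[17] Polyanskiy, Y. and Wu, Y. (2019) Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[18] Ransford, T. (1995) *Potential Theory in the Complex Plane.* Cambridge University Press.

[19] Rebafka, T. and Roueff, F. (2015) Nonparametric estimation of the mixing density using polynomials. *Math. Methods Statist.* **24**, 200-224.

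[20] Steutel, F. W. (1970) *Preservation of Infinite Divisibility under Mixing and Related Topics.* Mathematical Centre Tracts 33, Amsterdam.

[21] Trefethen, L. N. (2020) Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.* **60**, 901-915.

[22] Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation.* Springer, New York.
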